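\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\gh}{\hat\gamma}

\begin{document}

\title{Worst-case sharp waiting times and ultimate bounds for networked control systems with UGAS protocols and a deadband}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider nonlinear networked control systems in which a transmission reduces the Lyapunov function $W$ of the protocol through a nonlinear gain $\sigma$, and no transmission is needed inside a deadband $W\le w$. Under the Lyapunov conditions of Mousavi, Noroozi, de Ruiter and Geiselhart, with constants $\gamma$ and $\eta$, we give explicit state-dependent waiting times for which the Lyapunov function of the closed loop has the ultimate bound $(\gamma^2-\eta)w^2/\eta$. This bound does not depend on the dwell time, and it is attained. For a general gain, the waiting time depends on the last and on the current error. If $\sigma(s)/s$ is nonincreasing, it can be fixed at the last transmission and is longer than the one proposed by those authors. For counter-independent protocols that attain such a gain in the Euclidean norm, its supremum is optimal at every error level over the class of systems satisfying the conditions. This includes the modified Try-Once-Discard protocol. A counterexample shows that the earlier theorem can fail when $\sigma(s)/s$ is not monotone. For uniformly globally asymptotically stable protocols, a shrinking deadband gives convergence to the origin without Zeno behavior.
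\end{abstract}

\section{Introduction}

In a networked control system (NCS), sensors and actuators take turns on a shared channel. The designer has to decide how long the channel may stay silent, and has to know how much accuracy this silence costs.

For nonlinear plants these questions are usually answered by \emph{emulation}~\cite{Walsh,NT1,CTN}. A controller is designed for ideal communication, and a maximum allowable transmission interval (MATI) is then derived from Lyapunov inequalities for the closed loop and for the scheduling protocol. The standard explicit bound is due to Carnevale, Teel and Ne\v{s}i\'c~\cite{CTN}. It was later enlarged by a more general Lyapunov function under unchanged conditions~\cite{Heij1}, by a modification of the conditions~\cite{HA1}, and by a constraint on the average interval~\cite{Heij2}. In these bounds the protocol reduces its Lyapunov function by a fixed factor $\lambda<1$ at each transmission. The same holds for the event-triggered designs in~\cite{PTNA}.

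Protocols that are uniformly globally asymptotically stable (UGAS), but not exponentially stable, naturally come with a nonlinear gain $\sigma$ in place of this factor. An example is the modified Try-Once-Discard (TOD) protocol of~\cite{NT2}, where semiglobal practical stability is proved without an explicit MATI. The work closest to ours is that of Mousavi, Noroozi, de Ruiter and Geiselhart~\cite{MNRG}. They evaluate the formula of~\cite{CTN} at the ratio $\sigma(W)/W$ observed at the last transmission. They use the result as a waiting time, as in~\cite{Abd,Dolk}, and follow it by a deadband test~\cite{Otanez}. Their main result, \cite[Theorem~7]{MNRG}, asserts practical stability with an ultimate bound that grows like the reciprocal of the dwell time. We know of no later explicit result for a nonlinear gain.

Our first contribution is a stronger stability theorem under the same Lyapunov inequalities (Theorem~\ref{thm:main}). Its ultimate bound is exactly the value that a constant error on the edge of the deadband can produce. Thus sampling and scheduling add nothing to the worst case. For the modified TOD protocol with deadband $d$, the guaranteed bound drops from order $d$ to order $d^2$. The theorem covers two rules. One works for every gain and uses the last and the current error. The other has the form used in~\cite{MNRG}, allows longer waiting times, and requires $\sigma(s)/s$ to be nonincreasing. Some restriction is needed there: we show that \cite[Theorem~7]{MNRG} is false for general gains (Proposition~\ref{prop:counter}).

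Our second contribution is a converse (Theorem~\ref{thm:sharp}). Over the class of systems that satisfy the Lyapunov inequalities, the ultimate bound cannot be lowered. Moreover, for counter-independent protocols that attain their gain in the Euclidean norm, a waiting time fixed at the last transmission cannot exceed the supremum of ours at even one error level.

Third, we let the deadband shrink, a device familiar from event-triggered control~\cite{PTNA,Seyboth}. For UGAS protocols this gives convergence to the origin without Zeno behavior. For the modified TOD protocol, the number of transmissions has the optimal order in the worst case (Theorem~\ref{thm:shrink}).

The Riccati weight used between transmissions comes from~\cite{CTN}. Shifting its coefficient by a decay rate appears in~\cite{HA2}, and our estimate for a single interval is in the spirit of~\cite{Heij1,Heij2}. The main new points are the way intervals with different contraction ratios are joined, the lossless treatment of the deadband, and the matching examples.

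Sections~\ref{sec:pre} and~\ref{sec:problem} fix the notation and the model. Section~\ref{sec:prot} computes the exact gain of the modified TOD protocol. The main results are stated in Section~\ref{sec:main} and evaluated on a benchmark in Section~\ref{sec:ex}. Section~\ref{sec:con} concludes, and the Appendix contains the proofs.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm and $a_+:=\max\{a,0\}$. The classes $\K$, $\K_\infty$ and $\mathcal{KL}$ have their usual meaning. Solutions are defined on hybrid time domains $\bigcup_j I_j\times\{j\}$, as in~\cite{GST}. The interval $I_j$ starts at $t_j$, where $t_0=0$ and $t_1\le t_2\le\cdots$ are the jump times.

We use one fact from nonsmooth analysis. Let $U$ be locally Lipschitz, let $F$ and $G$ be continuous, and suppose that $\langle\nabla U(z),F(z)\rangle\le G(z)$ almost everywhere. Then the Clarke derivative satisfies $U^\circ(z;F(z))\le G(z)$ everywhere, by \cite[Theorem~2.5.1]{Clarke}. Also, $\frac{d}{dt}U(z(t))\le U^\circ(z(t);\dot z(t))$ for almost all $t$ when $z(\cdot)$ is absolutely continuous. Hence the almost-everywhere inequalities below may be used along solutions.

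\section{Problem Statement}\label{sec:problem}

Let $x\in\R^{n_x}$ collect the plant and controller states. Let $e=(e_1,\dots,e_\ell)\in\R^{n_e}$ collect the network-induced errors of the $\ell$ nodes. With a clock $\tau\ge0$ and a counter $\kappa\in\Z_{\ge0}$, the model of~\cite{NT1,MNRG} is
\begin{equation}\label{eq:sys}
\begin{aligned}
(\dot x,\dot e,\dot\tau,\dot\kappa)&=(f(x,e),\,g(x,e),\,1,\,0)&&\text{between transmissions},\\
(x^+,e^+,\tau^+,\kappa^+)&=(x,\,h(\kappa,e),\,0,\,\kappa+1)&&\text{at transmissions}.
\end{aligned}
\end{equation}
The maps $f$ and $g$ are continuous, and $h$ is the protocol. The protocol is described by a function $W(\kappa,e)\ge0$, bounds $\underline\alpha_e,\overline\alpha_e\in\K_\infty$ and a gain $\sigma\in\K$ with
\begin{gather}
\underline\alpha_e(|e|)\le W(\kappa,e)\le\overline\alpha_e(|e|),\label{eq:Wb}\\
W(\kappa+1,h(\kappa,e))\le\sigma(W(\kappa,e)).\label{eq:Wj}
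\end{gather}
It is called UGAS if these hold for all $(\kappa,e)$ and $\sigma(s)<s$ for all $s>0$. We call
\[
\lambda(s):=\sigma(s)/s,\qquad s>0,
\]
the \emph{contraction ratio}. Along a solution, $V(t,j)$ and $W(t,j)$ denote the values of the functions $V$ and $W$ at the current state.

A transmission rule consists of a deadband level $w>0$ and a waiting time $T(t,j)$, which may depend on the solution.

\begin{definition}\label{def:obey}
A solution of~\eqref{eq:sys} \emph{obeys} the rule if, for every $j$ and every $t$ in the interior of $I_j$,
\begin{equation}\label{eq:obey}
W(t,j)\le w\qquad\text{or}\qquad\tau(t,j)\le T(t,j).
\end{equation}
It is \emph{time-regularized} if, in addition, $\tau\ge T$ just before every transmission.
\end{definition}

The intended implementation transmits when both $W\ge w$ and $\tau\ge T$, but~\eqref{eq:obey} also permits earlier transmissions. In particular, it covers the deadband $E_d=\{e:|e_i|\le d/\ell\text{ for all }i\}$ of~\cite{MNRG} whenever $w\ge\overline\alpha_e(d/\sqrt\ell)$. Our aim is to make $T$ as large, and the ultimate bound on $x$ as small, as the Lyapunov conditions allow.

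\section{UGAS Protocols}\label{sec:prot}

The modified TOD protocol~\cite{NT2} selects the first node $i$ of largest norm and replaces $e_i$ by $(1-\min\{1,|e_i|\})e_i$. The other nodes are unchanged. Our converse needs a gain that is attained, so we begin by computing it.

\begin{proposition}\label{prop:tod}
For $\ell\ge2$, the modified TOD protocol is UGAS with $W=|e|$ and
\begin{equation}\label{eq:tod}
\sigma(s)=s\sqrt{1-\frac{m(2-m)}{\ell}},\qquad m:=\min\{1,s/\sqrt\ell\}.
\end{equation}
Equality holds in~\eqref{eq:Wj} when all nodes have the same norm. The ratio $\lambda(\cdot)$ is nonincreasing.
\end{proposition}

The gain in \cite[Proposition~3]{MNRG} has $m$ in place of $m(2-m)$. For small errors it accounts for about half of the contraction in~\eqref{eq:tod}.

\section{Stability Properties of the NCS and Their Sharpness}\label{sec:main}

We use the inequalities of \cite[Assumption~6]{MNRG}.

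\begin{assumption}\label{ass}
The function $W$ is locally Lipschitz in $e$ and satisfies~\eqref{eq:Wb}. Inequality~\eqref{eq:Wj} holds wherever a transmission can occur. There are a locally Lipschitz $V$, a continuous $H\ge0$, functions $\underline\alpha_x,\overline\alpha_x\in\K_\infty$ and constants $L,\gamma,\eta>0$ with $\gamma^2>\eta$ such that $\underline\alpha_x(|x|)\le V(x)\le\overline\alpha_x(|x|)$ and
\begin{align}
\langle\nabla V(x),f(x,e)\rangle&\le-\eta V(x)-H^2(x)+(\gamma^2-\eta)W^2(\kappa,e),\label{eq:Vf}\\
\langle\partial W(\kappa,e)/\partial e,\,g(x,e)\rangle&\le LW(\kappa,e)+H(x).\label{eq:Wf}
\end{align}
Here~\eqref{eq:Vf} holds for all $(\kappa,e)$ and almost all $x$, and~\eqref{eq:Wf} holds for all $(\kappa,x)$ and almost all $e$.
\end{assumption}

The case $\gamma^2\le\eta$ is left out because $V$ then decays exponentially whatever the network does. The bound of~\cite{CTN}, which is the waiting time in~\cite{MNRG}, is the elementary integral
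\begin{equation}\label{eq:CTN}
\T(\gamma,L,\lambda)=\int_\lambda^{1/\lambda}\frac{d\phi}{\gamma\phi^2+2L\phi+\gamma}
=\int_0^{\ln(1/\lambda)}\frac{dz}{L+\gamma\cosh z},\qquad\lambda\in(0,1).
\end{equation}
Put $\gh:=\sqrt{\gamma^2-\eta}$ and $c:=2(L+\gh)$. For $-c<\rho\le\eta$ define
\begin{equation}\label{eq:Trho}
\T_\rho(\lambda):=\frac{c+\eta}{c+\rho}\;\T\Big(\gh,\,L+\frac\eta2,\,\lambda\Big).
\end{equation}
Let $\hat W:=\max\{W,w\}$. Let $s_0:=\hat W(0,0)$, and for $j\ge1$ let $s_j:=\hat W(t_j,j-1)$ be the value just before the $j$th transmission. With $\lambda_j:=\lambda(s_j)$, our two rules are
\begin{align*}
\text{Rule A:}\qquad T(t,j)&=\tfrac12\T_\rho(\lambda_j)+\tfrac12\T_\rho\big(\lambda(\hat W(t,j))\big),\\
\text{Rule B:}\qquad T(t,j)&=\T_\rho(\lambda_j).
\end{align*}
Rule A uses the current value of $W$, which the deadband test in~\eqref{eq:obey} monitors anyway.

\subsection{Practical stability}

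\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\rho\in(0,\eta]$, and let $w>0$ be such that $\sigma(s)<s$ for all $s\ge w$. Consider either
\begin{itemize}
\item Rule A, with $P(s):=\gh\,s\,\sigma(s)$ and $r:=\rho$; or
\item Rule B, if $\lambda(\cdot)$ is nonincreasing, with $P(s):=2\gh\int_0^s\sigma(z)\,dz$ and $r:=\rho/2$.
\end{itemize}
Then the following hold.

(i) Every solution that obeys the rule satisfies, on its whole domain,
\begin{equation}\label{eq:main}
V(t,j)+P(\hat W(t,j))-P(w)\le\delta+\ee^{-rt}(Z_0-\delta)_+,\qquad
\delta:=\frac{(\gamma^2-\eta)\,w^2}{\eta},
\end{equation}
where $Z_0:=V(0,0)+\gh W^2(0,0)/\lambda_0+P(s_0)-P(w)$. In particular, $x$ and $e$ are bounded, and $\limsup_{t\to\infty}V\le\delta$.

(ii) Let $\bar s:=P^{-1}(P(w)+\max\{\delta,Z_0\})$. A time-regularized solution satisfies
\[
t_{j+1}-t_j\ge\T_\rho\Big(\max_{w\le s\le\bar s}\lambda(s)\Big)>0,\qquad j\ge1.
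\]
If $\lambda(\cdot)$ is nonincreasing, this dwell time is $\T_\rho(\lambda(w))$ for all initial conditions.

(iii) If $\rho\le\min\{\eta,2(\gamma-\gh)\}$, then $\T_\rho(\lambda)>\T(\gamma,L,\lambda)$ for every $\lambda\in(0,1)$.
\end{theorem}

Since $1/\lambda_0\le s_0/\sigma(w)$, the number $Z_0$ is bounded by a $\K_\infty$ function of $|(x_0,e_0)|$, where $(x_0,e_0)$ is the initial value of $(x,e)$. So for each $\varepsilon>0$, estimate~\eqref{eq:main} provides $\beta\in\mathcal{KL}$ with
\[
|x(t,j)|\le\max\big\{\beta(|(x_0,e_0)|,t),\ \underline\alpha_x^{-1}((1+\varepsilon)\delta)\big\}.
\]

For comparison, \cite[Theorem~7]{MNRG} allows the waiting time $\T(\gamma,L,\lambda_j)$, with $\lambda_j$ at least the contraction ratio at the last transmission. It asserts an estimate of the same type with the constant
\begin{equation}\label{eq:old}
\frac{2\lambda_{\max}}{\lambda_{\min}(1-\ee^{-\eta\epsilon})}\cdot\frac{(\gamma^2-\eta)\,\overline\alpha_e^2(d)}{\eta}.
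\end{equation}
Here $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme values of the $\lambda_j$, and $\epsilon$ is the least time between transmissions. The constant is stated there as a bound on $|x|$, but it is derived as a bound on the Lyapunov function, and we compare it in that sense. For $w=\overline\alpha_e(d)$, Theorem~\ref{thm:main} removes the whole first factor in~\eqref{eq:old}, which exceeds $2/(\eta\epsilon)$. By part~(iii), Rule B does so with longer waiting times.

\begin{remark}
A time-regularized solution under Rule A has $t_{j+1}-t_j\ge\frac12\T_\rho(\lambda_j)+\frac12\T_\rho(\lambda_{j+1})$ for $j\ge1$. Each transmission thus still earns the time $\T_\rho(\lambda_j)$, half before it and half after it, with no condition on the shape of $\sigma$. Also, if $\bar\lambda:=\sup_{s\ge w}\lambda(s)<1$, every solution with $\tau\le\T_\rho(\bar\lambda)$ throughout obeys Rule A. So $\T_\rho(\bar\lambda)$ is an explicit constant MATI for~\eqref{eq:main}.
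\end{remark}

The monotonicity required for Rule B cannot simply be dropped, even with the shorter waiting times of~\cite{MNRG}.

\begin{proposition}\label{prop:counter}
Let $L,\gamma>0$ and $0<\mu_1<\mu_2<1$. There are $\eta\in(0,\gamma^2)$, a gain $\sigma\in\K_\infty$ with $\mu_1s\le\sigma(s)\le\mu_2s$, and a system with $n_x=2$, $n_e=1$ that satisfies Assumption~\ref{ass} with $V=|x|^2$, $W=|e|$, and has the following property. For every deadband, the waiting times $\T(\gamma,L,\lambda_j)$ admit time-regularized solutions that are periodic in $(x,e)$ and have arbitrarily large $\min|x|$. Along all these solutions, $\lambda_j$ alternates between $\mu_1$ and $\mu_2$.
\end{proposition}

Hence \cite[Theorem~7]{MNRG} does not hold as stated. Its proof bounds the growth at a jump by $\max\{1,\lambda_{j+1}/\lambda_j\}$, and the product of these factors need not stay bounded.

\subsection{Sharpness}

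\begin{theorem}\label{thm:sharp}
Fix $L,\gamma,\eta>0$ with $\gamma^2>\eta$. Let $h=h(e)$ be a UGAS protocol with $W=|e|$ and gain $\sigma$. In each of the following cases there are globally Lipschitz $f,g$ that satisfy Assumption~\ref{ass} with these data and $V=|x|^2$, and that have the stated solution.

(i) Let $w>0$. There is a solution that stays in the deadband, never transmits, and has $V\equiv\delta$.

(ii) Let $s=|e_*|>0$ and $|h(e_*)|=\sigma(s)$. If $n_e=1$, assume that $h(e_*)$ and $e_*$ have the same sign. Let $T>\T_0(\lambda(s))$. There is a solution, $T$-periodic in $(x,e)$, that transmits every $T$ time units, always at $e=e_*$, and has $\min|x|>0$.

(iii) Let $e_*$ be as in (ii), and assume that $h(ae)=ah(e)$ for all $a>0$ and all $e$. Let $\rho\in[0,\eta]$ and $T>\T_\rho(\lambda(s))$. There is a solution that transmits every $T$ time units and has $\ee^{\rho t}V\to\infty$.
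\end{theorem}

Part (i) shows that $\delta$ is the exact worst-case ultimate bound. Part (iii), applied to a linear gain, shows that no larger function of $\lambda$ can replace $\T_\rho$ in Rule A while keeping the rate $\rho$ in~\eqref{eq:main} for all $w$.

Part (ii) identifies the best rule of the form used in~\cite{MNRG}. Suppose that $\lambda(\cdot)$ is nonincreasing and that the gain is attained at every level, as it is for the modified TOD protocol. Consider waiting times $T(t,j)=F(s_j)$.
\begin{itemize}
\item Suppose $F(s)\le q\,\T_0(\lambda(s))$ for some $q<1$ and all $s$. Since $\T_\rho=\frac{c}{c+\rho}\T_0$, Theorem~\ref{thm:main} applies with a small $\rho$. Every system in the class then has the ultimate bound $\delta$, which vanishes with $w$.
\item Suppose $F(s)>\T_0(\lambda(s))$ at one level $s$. Then some system in the class has a nonzero periodic solution that persists for all $w<s$.
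\end{itemize}
Thus $s\mapsto\T_0(\sigma(s)/s)$ is the threshold. We make no claim on the threshold itself. These are statements about the class defined by Assumption~\ref{ass}; further information on the plant or on the holding devices may allow more.

\subsection{Convergence to the origin}

We now replace $w$ by a function $w(t)$ in~\eqref{eq:obey} and in $\hat W$, and use $w_0:=w(0)>0$ in $Z_0$.

\begin{theorem}\label{thm:shrink}
Let Assumption~\ref{ass} hold with a UGAS protocol. Take the rule, $\rho$, $P$ and $r$ as in Theorem~\ref{thm:main}, and let $0<\nu<r$.

(i) Let $w(t)=P^{-1}(\ee^{-\nu t}P(w_0))$. Every solution that obeys the rule satisfies
\[
V(t,j)+P(W(t,j))\le\ee^{-rt}Z_0+\gh^2\int_0^t\ee^{-r(t-z)}w^2(z)\,dz+P(w(t)),
\]
and the right side tends to zero as $t\to\infty$.

(ii) If $\lambda(\cdot)$ is nonincreasing, one may instead take $w(t)=w_0\ee^{-\nu t/2}$. Then
\[
V(t,j)+P(W(t,j))\le\ee^{-rt}Z_0+\frac{\gh^2w^2(t)}{\eta-\nu}+P(w(t)).
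\]
In both (i) and (ii), time-regularized solutions transmit finitely often in bounded time.

(iii) For the modified TOD protocol with the data of Proposition~\ref{prop:tod} and the deadband in (ii), a time-regularized solution makes $O(1/\varepsilon)$ transmissions before $V$ stays below $\varepsilon^2$, as $\varepsilon\to0$. For some system satisfying Assumption~\ref{ass} and some initial state, every choice of transmission times needs at least a constant multiple of $1/\varepsilon$.
\end{theorem}

\section{Illustrative Example}\label{sec:ex}

We evaluate the bounds for the batch reactor under the modified TOD protocol, using the data reported in \cite[Section~VI]{MNRG}: $\ell=2$, $L=15.73$ and $\gamma=16.92$. The matrix inequality solved there gives Assumption~\ref{ass} with some $\eta\le10^{-3}$. We use Rule B with $w=d$, the gain~\eqref{eq:tod}, and $\rho$ as in Theorem~\ref{thm:main}(iii). Table~\ref{tab} lists values of the formulas, not simulation results. Its last row is obtained from $2/(\eta\epsilon)$, with $\epsilon$ the dwell time guaranteed in~\cite{MNRG}.

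\begin{table}[ht]
\centering
\caption{Guarantees for the batch reactor}\label{tab}
\begin{tabular}{lccccc}
\hline
$d$ & 0.1 & 0.2 & 0.4 & 0.6 & 0.8\\
\hline
Dwell time in \cite[Table~I]{MNRG} (ms) & 0.5 & 1.1 & 2.3 & 3.6 & 5.1\\
Dwell time $\T_\rho(\lambda(d))$ (ms) & 1.08 & 2.16 & 4.25 & 6.21 & 7.92\\
Ratio of~\eqref{eq:old} to $\delta$, at least & $3\cdot10^6$ & $10^6$ & $8\cdot10^5$ & $5\cdot10^5$ & $3\cdot10^5$\\
\hline
\end{tabular}
\end{table}

The ultimate bound on $V$ improves by more than five orders of magnitude. Because $\eta$ is tiny here, nearly all of the gain in dwell time comes from Proposition~\ref{prop:tod}. The difference between~\eqref{eq:CTN} and~\eqref{eq:Trho} matters for larger $\eta$. For $L=1$, $\gamma=2$, $\eta=3$ and $\lambda=1/2$, one has $\T(\gamma,L,\lambda)\approx0.220$, $\T(\gh,L,\lambda)\approx0.333$ and $\T_0(\lambda)\approx0.339$.

\section{Conclusions}\label{sec:con}

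Under Assumption~\ref{ass}, the worst-case ultimate bound of our rules is set by the deadband alone. When the contraction ratio is nonincreasing, the waiting time can be fixed at the last transmission, and we found its threshold for counter-independent protocols that attain their gain in the Euclidean norm. For other gains such a rule can fail, and averaging over the two ends of the interval restores stability. The threshold for the smaller class of systems with zero-order holds is not determined here.

\appendix

Write
\[
\Theta(\lambda):=\int_\lambda^1\frac{d\phi}{\gh\phi^2+(2L+\eta)\phi+\gh}.
\]
The substitution $\phi\mapsto1/\phi$ shows that the integral over $[1,1/\lambda]$ has the same value. So the solution of
\begin{equation}\label{eq:ric}
\dot\phi=-\gh\phi^2-(2L+\eta)\phi-\gh
\end{equation}
needs the time $\Theta(\lambda)$ to go from $1/\lambda$ to $1$, and the same time to go from $1$ to $\lambda$. Moreover, $\T_\rho(\lambda)=2\Theta(\lambda)(c+\eta)/(c+\rho)$.

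\medskip
\noindent{\bf Proof of Proposition~\ref{prop:tod}.}
Let $a:=\max_i|e_i|$ and $a':=\min\{1,a\}$. Then $|h(e)|^2=|e|^2-a^2a'(2-a')$. The subtracted term increases with $a$. Also $a\ge|e|/\sqrt\ell$, with equality when all nodes have the same norm. This gives~\eqref{eq:tod} and the equality case. The ratio is nonincreasing and less than one because $m(2-m)$ is positive and increasing on $(0,1]$. For $0<s\le\sqrt\ell$ we have $\sigma^2=\ell m^2-2m^3+m^4$, whose derivative $2m(\ell-3m+2m^2)$ in $m$ is positive when $\ell\ge2$. For larger $s$ the gain is linear. Hence $\sigma\in\K$. \hfill$\Box$

\medskip
The first lemma treats one interval. It allows different ratios at the two ends.

\begin{lemma}\label{lem:one}
Let $v,y\ge0$ be absolutely continuous on $[0,t]$. Suppose that, for some function $u$ and almost everywhere,
\[
\dot v\le-\eta v-u^2+\gh^2y^2,\qquad\dot y\le Ly+u.
\]
If $\lambda,\mu\in(0,1)$, $\rho\in[0,\eta]$ and $t\le\frac12\T_\rho(\lambda)+\frac12\T_\rho(\mu)$, then
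\[
v(t)+\gh\mu\,y^2(t)\le\ee^{-\rho t}\big(v(0)+\gh\,y^2(0)/\lambda\big).
\]
\end{lemma}

\begin{proof}
Let $\theta:=\Theta(\lambda)+\Theta(\mu)$ and $m:=(t-\theta)_+$. Let $\phi$ start at $1/\lambda$ and follow~\eqref{eq:ric}, except that it rests for the time $m$ when it reaches $1$. On $[0,t]$ it moves for the time $t-m\le\theta$, so $\phi\ge\mu$ there. Put $E:=v+\gh\phi y^2$. While $\phi$ moves,
\[
\dot E\le-\eta v-u^2+\gh^2y^2+2\gh\phi y(Ly+u)+\gh\dot\phi y^2=-\eta E-(u-\gh\phi y)^2.
\]
While $\phi$ rests,
\[
\dot E\le-u^2+\gh^2y^2+2\gh y(Ly+u)=c\,\gh y^2-(u-\gh y)^2\le cE.
\]
Therefore $E(t)\le\exp(-\eta(t-m)+cm)E(0)$. If $m=0$, the exponent is $-\eta t\le-\rho t$. If $m>0$, it is $ct-(c+\eta)\theta$. This is at most $-\rho t$, because the hypothesis on $t$ reads $(c+\rho)t\le(c+\eta)\theta$.
\end{proof}

The second lemma joins the intervals. It covers constant and shrinking deadbands at once.

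\begin{lemma}\label{lem:join}
Let Assumption~\ref{ass} hold, and take the rule, $\rho$, $P$ and $r$ as in Theorem~\ref{thm:main}. Let $w(\cdot)>0$ be continuous, with $\ee^{rt}P(w(t))$ nondecreasing and $\sigma(s)<s$ whenever $s\ge w(t)$ for some $t$. Let $b$ be continuously differentiable, with
\begin{equation}\label{eq:b}
b(0)\ge Z_0,\qquad\dot b\ge-rb,\qquad\dot b\ge-\eta b+\gh^2w^2.
\end{equation}
Then $Z:=V+P(\hat W)-P(w)$ satisfies $Z(t,j)\le b(t)$ along every solution that obeys the rule.
\end{lemma}

\begin{proof}
Put $v_0:=V(0,0)+\gh W^2(0,0)/\lambda_0$, and $v_j:=V(t_j,j)$ for $j\ge1$. Let $Z_j:=v_j+P(s_j)-P(w(t_j))$. This agrees with the definition of $Z_0$, and $Z_j=Z(t_j,j-1)$ for $j\ge1$. For $j\ge1$, inequality~\eqref{eq:Wj} gives $W(t_j,j)\le\sigma(s_j)=\lambda_js_j<s_j$. Hence, for all $j\ge0$,
\begin{equation}\label{eq:start}
Z(t_j,j)\le Z_j,\qquad V(t_j,j)+\gh W^2(t_j,j)/\lambda_j\le v_j+\gh\lambda_js_j^2.
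\end{equation}
By induction on $j$, it suffices to show that $Z_j\le b(t_j)$ implies $Z(\cdot,j)\le b$ on $I_j$. At $t_j$ this follows from~\eqref{eq:start}. Let $S$ be the closure in $I_j$ of the set of interior points at which $W>w$.

\emph{Case 1: $t\in S$.} By~\eqref{eq:obey} and continuity, $W(t,j)\ge w(t)$ and $t-t_j\le T(t,j)$. Let $q:=\ee^{-r(t-t_j)}\le1$, and omit the argument $(t,j)$. We claim that
\begin{equation}\label{eq:claim}
V+P(W)\le q\,(v_j+P(s_j)).
\end{equation}
We apply Lemma~\ref{lem:one} on $[t_j,t]$ with $(v,y,u)=(V,W,H)$ and $\lambda=\lambda_j$, and then use~\eqref{eq:start}.

For Rule A take $\mu=\lambda(W)$. Since $P(s)=\gh\lambda(s)s^2$, the result is~\eqref{eq:claim}.

For Rule B take $\mu=\lambda_j$. This gives $V+\gh\lambda_jW^2\le q^2(v_j+\gh\lambda_js_j^2)$, so
\begin{equation}\label{eq:B1}
V\le V/q\le qv_j-\gh\lambda_j\,(W^2/q-qs_j^2).
\end{equation}
Since $\sigma$ increases, $P$ is convex, and $P(0)=0$. Thus $P(W)\le qP(W/q)$. On the other hand, $z\mapsto P(\sqrt z)$ has the nonincreasing derivative $\gh\lambda(\sqrt z)$. It is therefore concave and lies below its tangent at $s_j^2$. Together,
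\begin{equation}\label{eq:B2}
P(W)\le qP(W/q)\le qP(s_j)+\gh\lambda_j\,(W^2/q-qs_j^2).
\end{equation}
Adding~\eqref{eq:B1} and~\eqref{eq:B2} proves~\eqref{eq:claim}.

Since $P(w(t))\ge qP(w(t_j))$, we obtain $Z(t,j)\le qZ_j\le qb(t_j)\le b(t)$. The last step uses $\dot b\ge-rb$.

\emph{Case 2: $t\in I_j\setminus S$ and $t>t_j$.} Let $t^*<t$ be the largest point of $(S\cup\{t_j\})\cap[t_j,t]$. We already know that $V(t^*,j)\le Z(t^*,j)\le b(t^*)$. On $(t^*,t]$ we have $W\le w$. There $Z=V$, and $\dot V\le-\eta V+\gh^2w^2$ by~\eqref{eq:Vf}. Comparison with the last inequality in~\eqref{eq:b} gives $Z(t,j)\le b(t)$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
(i) The function $b(t)=\delta+\ee^{-rt}(Z_0-\delta)_+$ has $\dot b=-r(b-\delta)$. It satisfies~\eqref{eq:b}, because $b\ge\delta$, $r\le\eta$ and $\eta\delta=\gh^2w^2$. Lemma~\ref{lem:join} gives~\eqref{eq:main}. Boundedness follows since $P\in\K_\infty$.

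(ii) By~\eqref{eq:main}, $\hat W$ stays in $[w,\bar s]$. On this interval $\lambda(\cdot)$ is continuous and less than one. Since $\T_\rho$ is decreasing, $T(t,j)$ is at least the stated number under both rules.

(iii) By~\eqref{eq:CTN} and~\eqref{eq:Trho}, $\T_\rho(\lambda)=\int_0^{\ln(1/\lambda)}dz/D(z)$, where
\[
D(z)=\frac{c+\rho}{c+\eta}\Big(L+\frac\eta2+\gh\cosh z\Big)
=L+\gh+\frac\rho2+\frac{c+\rho}{c+\eta}\,\gh\,(\cosh z-1).
\]
We have $\gh+\rho/2\le\gamma$, $\rho\le\eta$ and $\gh<\gamma$. Hence $D(z)<L+\gamma\cosh z$ for $z>0$. \hfill$\Box$

\medskip
The examples rest on the next lemma. It turns periodic scalar signals into an autonomous system, whose state $x$ carries a clock in its polar angle.

\begin{lemma}\label{lem:real}
Let $y,u$ be bounded, measurable and $p$-periodic, with $\inf y>0$. Suppose that $y$ has at least one and at most finitely many jumps per period, and solves $\dot y=Ly+u$ between them. Suppose that the periodic solution
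\begin{equation}\label{eq:v}
v(t)=\frac1{1-\ee^{-\eta p}}\int_0^p\ee^{-\eta z}\,(\gh^2y^2-u_+^2)(t-z)\,dz
\end{equation}
of $\dot v=-\eta v-u_+^2+\gh^2y^2$ is positive. Let $\Omega$ be a skew-symmetric $n_e\times n_e$ matrix.

Then there are globally Lipschitz $f,g$ on $\R^2\times\R^{n_e}$, positively homogeneous of degree one, that satisfy~\eqref{eq:Vf} and~\eqref{eq:Wf} with $V=|x|^2$, $W=|e|$ and a continuous $H\ge0$. There is also a continuous, $p$-periodic, nowhere vanishing $x(\cdot)$ with the following property. For consecutive jump times $t'<t''$ of $y$ and every unit vector $n$, the flow has a solution $(x(\cdot),e(\cdot))$ on $[t',t'']$ with
\[
e(t')=y(t'+)\,n,\qquad e(t'')=y(t''-)\,\ee^{\Omega(t''-t')}n.
\]
\end{lemma}

\begin{proof}
We first make $u$ smooth. Mollify it. On each interval between jumps, add a multiple of a fixed smooth bump, periodically, so that $\int\ee^{-Lt}u\,dt$ over that interval is unchanged. Solve $\dot y=Ly+u$ from the original value at the left end. The value at the right end is then unchanged as well. As the mollification parameter tends to zero, the new $u$ stays bounded and converges to the old one in $L^1(0,p)$. So the new $y$ and $v$ converge uniformly, and they are eventually bounded away from zero. We may thus assume that $u$ is smooth.

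Now $k:=u/\sqrt v$ is Lipschitz and $p$-periodic. Choose $M$ with $1/M\le y/\sqrt v\le M$. For $x\in\R^2\setminus\{0\}$, let $\vartheta(x)\in\R/p\Z$ be $p/(2\pi)$ times the polar angle of $x$. Let $J$ be the rotation by $\pi/2$. Define $H(x):=k_+(\vartheta(x))\,|x|$ and
\begin{align*}
f(x,e)&:=\frac{2\pi}pJx+\frac12\Big(-\eta-k_+^2(\vartheta(x))+\gh^2\min\Big\{\frac{|e|^2}{|x|^2},M^2\Big\}\Big)x,\\
g(x,e)&:=Le+\Omega e+k(\vartheta(x))\,|x|\,\frac{e}{\max\{|e|,|x|/M\}},
\end{align*}
extended continuously to $x=0$. These maps are homogeneous of degree one and locally Lipschitz away from $(0,0)$. Hence they are globally Lipschitz. We have
\[
2\langle x,f\rangle\le-\eta|x|^2-H^2(x)+\gh^2|e|^2,\qquad
\langle e/|e|,g\rangle\le L|e|+H(x)\quad(e\ne0),
\]
which are~\eqref{eq:Vf} and~\eqref{eq:Wf}. Finally, let
\[
x(t)=\sqrt{v(t)}\,\big(\cos(2\pi t/p),\sin(2\pi t/p)\big),\qquad e(t)=y(t)\,\ee^{\Omega(t-t')}n.
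\]
Along this curve $\vartheta(x(t))=t$, the minimum in $f$ equals $y^2/v$, and the maximum in $g$ equals $y$. The flow equations therefore reduce to the equations for $v$ and $y$.
\end{proof}

\noindent{\bf Proof of Proposition~\ref{prop:counter}.}
For $i=1,2$ let $T_i:=\T(\gamma,L,\mu_i)$. Let $\phi_i$ solve $\dot\phi=-\gamma\phi^2-2L\phi-\gamma$ with $\phi_i(0)=1/\mu_i$, so that $\phi_i(T_i)=\mu_i$. The function $1/\phi_i(T_i-t)$ solves the same initial value problem and so equals $\phi_i(t)$. Hence
\[
\int_0^{T_i}(L+\gamma\phi_i)\,dt=\frac12\int_0^{T_i}\Big(2L+\gamma\phi_i+\frac\gamma{\phi_i}\Big)dt
=-\frac12\int_0^{T_i}\frac{\dot\phi_i}{\phi_i}\,dt=\ln\frac1{\mu_i}.
\]
Take a small $\varepsilon>0$, and put $a_1=1$, $a_2=\ee^{\varepsilon}$, $\varepsilon_1=\varepsilon/T_1$ and $\varepsilon_2=-\varepsilon/T_2$. We build signals of period $p=T_1+T_2$ from two pieces. On piece $i$, of length $T_i$, let $y$ start at $\mu_ia_i$ and solve $\dot y=Ly+u$ with $u=(\gamma\phi_i+\varepsilon_i)y$. For small $\varepsilon$ we have $u>0$. The first piece ends at $a_2$, and the second ends at $a_1$. Differentiation gives
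\[
\gamma^2y^2-u^2=-\frac d{dt}(\gamma\phi_iy^2)-\varepsilon_i^2y^2.
\]
Summing over the two pieces,
\[
\int_0^p(\gamma^2y^2-u^2)\,dt=\gamma(\mu_2-\mu_1)(\ee^{2\varepsilon}-1)-O(\varepsilon^2).
\]
Fix $\varepsilon$ so that this number is positive. As $\eta\to0$, the integral in~\eqref{eq:v} converges to it uniformly in $t$. Fix $\eta\in(0,\gamma^2)$ so small that $v>0$, and apply Lemma~\ref{lem:real} with $n_e=1$ and $\Omega=0$.

Choose $R>\mu_2a_2/\mu_1$. Let $\sigma$ be the piecewise linear function through the points $(R^ka_i,\,\mu_iR^ka_i)$ for $k\in\Z$ and $i=1,2$, with $\sigma(0)=0$. It is strictly increasing and lies between $\mu_1s$ and $\mu_2s$. Put $h(e):=\sigma(|e|)\operatorname{sgn}e$. Then Assumption~\ref{ass} holds, with~\eqref{eq:Wj} valid everywhere.

The system has a periodic solution that transmits alternately at $e=a_1$ and $e=a_2$, and waits exactly $T_i=\T(\gamma,L,\lambda(a_i))$ after transmitting at $a_i$. We start it just before a transmission, with the clock expired. Since $f,g$ are homogeneous and $h(Re)=Rh(e)$, multiplying $(x,e)$ by $R^k$ gives a solution with the same ratios and the same transmission times. For large $k$ it avoids any given deadband, and $\min|x|\to\infty$ as $k\to\infty$. \hfill$\Box$

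\medskip
\noindent{\bf Proof of Theorem~\ref{thm:sharp}.}
(i) Take $n_x=1$, $H=0$ and
\begin{equation}\label{eq:simple}
\dot x=-\eta x+\gh\sqrt\eta\,|e|,\qquad\dot e=0.
\end{equation}
Then $2x\dot x\le-\eta x^2+\gh^2|e|^2$, so Assumption~\ref{ass} holds. Every point with $|e|=w$ and $x=\gh w/\sqrt\eta$ is an equilibrium of the flow, and $V=\delta$ there.

(ii) Write $\lambda=\lambda(s)$, $\theta=\Theta(\lambda)$ and $m=2\eta\theta/c$. Then $T_*:=\T_0(\lambda)=2\theta+m$. Let $\phi$ go from $1/\lambda$ to $\lambda$ along~\eqref{eq:ric}, resting at $1$ during $[\theta,\theta+m]$. As in the preceding proof, $\phi(T_*-t)=1/\phi(t)$. Let $y(0)=\lambda s$, $u=\gh\phi y$ and $\dot y=Ly+u$. Then
\[
\ln\frac{y(T_*)}{y(0)}=\int_0^\theta\Big(2L+\gh\phi+\frac\gh\phi\Big)dt+\frac{cm}2
=\int_0^\theta\Big(-\frac{\dot\phi}\phi-\eta\Big)dt+\eta\theta=\ln\frac1\lambda,
\]
so $y(T_*)=s$.

Let $v_*$ solve $\dot v_*=-\eta v_*+\gh^2(1-\phi^2)y^2$ on $[0,T_*]$ with $v_*(\theta)=0$. The forcing term is nonpositive before the rest, zero during it, and nonnegative after it. Hence $v_*\ge0$, and $v_*=0$ during the rest. For $E=v_*+\gh\phi y^2$, the estimates in the proof of Lemma~\ref{lem:one} are now equalities: $\dot E=-\eta E$ while $\phi$ moves, and $\dot E=cE$ while it rests. Since $cm=2\eta\theta$, we get $E(T_*)=E(0)$. Also $\phi y^2=\lambda s^2$ at both ends. So $v_*(T_*)=v_*(0)$.

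At time $\theta$, insert a segment of length $T-T_*>0$ on which $y$ is constant, $u=-Ly$ and $v_*=0$. Extend all signals with period $T$, and let $v$ be given by~\eqref{eq:v}. Then $v-v_*$ is the periodic solution of $\dot z=-\eta z+\gh^2y^2\chi$, where $\chi$ is the indicator function of the inserted segments. Hence $v>v_*\ge0$.

Choose a skew-symmetric $\Omega$ with $\ee^{\Omega T}h(e_*)/|h(e_*)|=e_*/s$. A rotation in a plane does this if $n_e\ge2$, and $\Omega=0$ does it if $n_e=1$. Lemma~\ref{lem:real} gives a flow that carries $h(e_*)$ to $e_*$ in time $T$, along a periodic and nowhere vanishing $x$. A transmission at $e_*$ closes the orbit.

(iii) Choose $\rho'\in(-2L,\rho)$ so close to $\rho$ that $T>\T_{\rho'}(\lambda)$. Replace $(L,\eta)$ by $(L+\rho'/2,\eta-\rho')$ and keep $\gh$ fixed. This leaves $\Theta$ and $c+\eta$ unchanged, and turns $\T_0$ into $\T_{\rho'}$. Part (ii) gives homogeneous maps $\tilde f,\tilde g$ and a periodic solution $(\tilde x,\tilde e)$ for these constants. The maps $f=\tilde f-\rho'x/2$ and $g=\tilde g-\rho'e/2$ satisfy Assumption~\ref{ass} with the original constants. By the homogeneity of $\tilde f$, $\tilde g$ and $h$, the curve $\ee^{-\rho't/2}(\tilde x,\tilde e)$ is a solution. Along it, $\ee^{\rho t}V=\ee^{(\rho-\rho')t}|\tilde x|^2\to\infty$. \hfill$\Box$

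\medskip
\noindent{\bf Proof of Theorem~\ref{thm:shrink}.}
(i) The function $\ee^{rt}P(w(t))$ is increasing. Apply Lemma~\ref{lem:join} with the solution of $\dot b=-rb+\gh^2w^2$, $b(0)=Z_0$. It satisfies~\eqref{eq:b} because $b\ge0$ and $r\le\eta$. Since $w(t)\to0$, also $b(t)\to0$.

(ii) The quotient $P(s)/s^2$ equals $\gh\lambda(s)$ for Rule A and $2\gh\int_0^1z\lambda(sz)\,dz$ for Rule B. It is nonincreasing in both cases, so $\ee^{rt}P(w(t))$ is nondecreasing. The function $b=\ee^{-rt}Z_0+\gh^2w^2/(\eta-\nu)$ satisfies~\eqref{eq:b}, and Lemma~\ref{lem:join} applies.

In both cases $\hat W$ stays in a compact subset of $(0,\infty)$ on bounded time intervals. There $T(t,j)$ has a positive lower bound, so transmissions cannot accumulate.

(iii) We have $\Theta(\lambda)\ge(1-\lambda)/(c+\eta)$, and hence $\T_\rho(\lambda)\ge(1-\lambda^2)/(c+\rho)$. By~\eqref{eq:tod}, there is $a>0$ with $\T_\rho(\lambda(s))\ge as$ for $0<s\le w_0$. So for each integer $n\ge1$, the interval $[n-1,n]$ contains at most $1+1/(a\,w(n))$ transmissions. Summing over $n$, there are $O(\ee^{\nu t/2})$ transmissions up to time $t$. Part (ii) and $P(w)\le\gh w^2$ give $V=O(\ee^{-\nu t})$. This proves the upper bound.

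For the lower bound, take~\eqref{eq:simple}. Let $e_0$ have one nonzero node, of norm $1/2$, and let $x_0=\gh|e_0|/\sqrt\eta$. A transmission replaces $|e|$ by $|e|-|e|^2$. It thus increases $1/|e|$ by $1/(1-|e|)\le2$. After $N$ transmissions, $|e|\ge1/(2N+2)$. Since $|e|$ never increases, $x\ge\gh|e|/\sqrt\eta$ at all times. Therefore $V\le\varepsilon^2$ requires $2N+2\ge\gh/(\varepsilon\sqrt\eta)$. \hfill$\Box$

\end{document}
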